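# Escaping Saddle Points in Federated Learning Costs $\tilde\Theta(d\zeta^2\epsilon^{-7/2})$ Bits, Even When Stationary Points Cost None

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated algorithms such as Power-EF reach second-order stationary points with about as much communication as they spend on first-order ones. We show that the optimal costs of the two tasks can be far apart. Suppose that each of $n$ local gradients is within $\zeta$ of the global gradient, and that clients make polynomially many oracle calls. If $\zeta\le\epsilon/4$, one client finds an $\epsilon$-stationary point without communicating. Yet in high dimension $d$, once $\zeta$ exceeds $\epsilon/\sqrt d$ by a logarithmic factor, escaping saddle points takes $\Omega(\epsilon^{-3/2})$ rounds, however long the messages are. It also takes $\Omega(d\zeta^2\epsilon^{-7/2})$ bits, for all $\zeta$ up to $\min\{\sqrt n\,\epsilon,\sqrt\epsilon\}$. Both bounds hold for every randomized protocol. A new protocol matches the bit bound up to logarithms and an additive term that grows only polylogarithmically with $d$. The round bound and the threshold $\epsilon/\sqrt d$ are also sharp, the latter up to logarithms.

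## 1 Introduction

In federated learning, $n\ge2$ clients exchange messages through a server in order to minimize
$$f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad x\in\mathbb R^d,$$
where only client $i$ has access to $f_i$. Let $f$ be nonconvex with a $\rho$-Lipschitz Hessian. A point $x$ is an *$\epsilon$-first-order stationary point* ($\epsilon$-FOSP) if $\|\nabla f(x)\|\le\epsilon$. It is an *$\epsilon$-second-order stationary point* ($\epsilon$-SOSP) if also $\nabla^2f(x)\succeq-\sqrt{\rho\epsilon}\,I$.

**Heterogeneous data.** The usual measure of heterogeneity is a uniform bound $\zeta$ on $\|\nabla f_i-\nabla f\|$. Chen, Li and Chi (2023) showed that saddle points can be escaped without any such bound. With stochastic gradients and a compressor of contraction parameter $\mu$, their algorithm Power-EF finds an $\epsilon$-SOSP in
$$\tilde O\Big(\frac1{n\epsilon^4}+\frac1{\mu^{1.5}\epsilon^3}+\frac{\mu n+1}{\mu^3\epsilon^{2.5}}\Big)$$
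rounds. The first two terms are already its cost for an $\epsilon$-FOSP.

**Motivation.** This result leaves two matters open. One is how much communication could be saved if the clients were similar. The other is whether the near equality of first- and second-order costs belongs to the problem or only to the algorithm. Both lead to the following question.

> *How much communication does it take to escape saddle points when the local gradients differ by $\zeta$?*

### 1.1 Our contribution

In this summary, the smoothness constants and the initial gap are of order one, local query budgets are polynomial, and $d=\tilde\Omega(\epsilon^{-3/2})$.

- **A separation between first and second order.** For $\epsilon/\sqrt d\ll\zeta\le\epsilon/4$, an $\epsilon$-FOSP needs no communication, while an $\epsilon$-SOSP needs $\Theta(\epsilon^{-3/2})$ rounds. With unrestricted messages, arbitrary heterogeneity needs no more.
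- **A lower bound on bits.** Every protocol uploads $\Omega(d\zeta^2\epsilon^{-7/2})$ bits when $\epsilon/\sqrt d\ll\zeta\le\min\{\sqrt n\,\epsilon,\sqrt\epsilon\}$. There is no linear-span or zero-respecting assumption, and the encoding is arbitrary.
- **A matching protocol.** We find an $\epsilon$-SOSP with $\tilde O(d\zeta^2\epsilon^{-7/2}+n\epsilon^{-2})$ bits in total, for every $\zeta$.
- **A sharp threshold.** Below $\epsilon/\sqrt d$ no communication is needed. Somewhat above it, a client working alone needs $\exp(\tilde\Theta(d\zeta^2/\epsilon^2))$ queries.

**Table 1.** Optimal communication. The symbol $\ll$ hides logarithms. The upper bounds on bits carry an additional $\tilde O(n\epsilon^{-2})$.

| Dissimilarity | $\epsilon$-FOSP | $\epsilon$-SOSP, rounds | $\epsilon$-SOSP, bits |
|---|---|---|---|
| $\zeta\ll\epsilon/\sqrt d$ | none | none | none |
| $\epsilon/\sqrt d\ll\zeta\le\epsilon/4$ | none | $\Theta(\epsilon^{-3/2})$ | $\tilde\Theta(d\zeta^2\epsilon^{-7/2})$ |
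| $\epsilon/4<\zeta\le\min\{\sqrt n\,\epsilon,\sqrt\epsilon\}$ | not studied here | $\Theta(\epsilon^{-3/2})$ | $\tilde\Theta(d\zeta^2\epsilon^{-7/2})$ |

### 1.2 Related works

**Second-order guarantees with little communication.** Avdiukhin and Yaroslavtsev (2021) and Chen, Li and Chi (2023) give upper bounds for compressed SGD. Murata and Suzuki (2022) reduce the number of rounds when the local *Hessians* are close, again at nearly the first-order cost. Our lower bound shows that close gradients cannot replace close Hessians.

**Lower bounds.** Arjevani and Shamir (2015) split a hard chain between two groups of clients. Patel et al. (2022) use this idea for nonconvex problems with bounded dissimilarity, and Huang et al. (2022) use it for compressed communication. These nonconvex bounds concern FOSPs and zero-respecting methods. No bound for FOSPs can be nontrivial when $\zeta\le\epsilon/4$.

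Centralized query lower bounds (Carmon et al., 2020; Arjevani et al., 2020; Zhou, 2026; Zhang et al., 2026) do not limit communication when clients may make many local queries. From Carmon et al. we borrow random hidden directions and the idea of mapping queries into a bounded set. Our treatment of $\zeta\gg\epsilon$ uses a known inequality from distributed mean estimation (Braverman et al., 2016; Barnes et al., 2020).

**Inexact oracles.** The closest work to our threshold is Jin et al. (2018). They find SOSPs on one machine from gradients with error $O(\epsilon/\sqrt d)$, which already gives the first row of Table 1. For inexact function values they prove a lower bound by flattening the objective in a hidden band, and our mask adapts this device. Yin et al. (2019) escape saddles under inexact gradients by repeated trials. Our setting differs in that the errors cancel across clients, so communication can remove them.

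**Algorithmic ingredients.** Compression with side information appears in Davies et al. (2021) and Mayekar et al. (2021). Our agreement module is correlated sampling (Braverman and Rao, 2011) in the Poisson form of Li and Anantharam (2021). The ball-exit epochs and their analysis by splitting the Hessian follow Fang et al. (2019). The coupling argument follows Jin et al. (2021).

### 1.3 Notation

Norms are Euclidean or operator norms, and logarithms are natural. The letters $c,c',C$ denote positive absolute constants that may change between uses. The notation $\tilde O$ hides polylogarithmic factors.

## 2 Problem Formulation

### 2.1 Objective functions

All algorithms start at the origin. An instance is *admissible* if it satisfies the following assumptions.

**Assumption 2.1.** $f(0)-\inf f\le\Delta$.

**Assumption 2.2.** $\nabla f$ is $L$-Lipschitz and $\nabla^2f$ is $\rho$-Lipschitz.

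**Assumption 2.3.** Each $\nabla f_i$ is $\tilde L$-Lipschitz.

**Assumption 2.4.** $\|\nabla f_i(x)-\nabla f(x)\|\le\zeta$ for all $i$ and $x$.

As in Chen, Li and Chi (2023), only the average must have a Lipschitz Hessian. Their setting has $\zeta=\infty$. Their second-order theorem also assumes that $f$ is bounded above, which Remark B.6 addresses.

Our bounds depend on the dimensionless quantities
$$N=\frac{\Delta\sqrt\rho}{\epsilon^{3/2}},\qquad \kappa=\frac{L}{\sqrt{\rho\epsilon}},\qquad \tilde\kappa=\frac{\tilde L}{\sqrt{\rho\epsilon}},\qquad h=\frac\zeta\epsilon .$$
We assume $N,\kappa\ge1$. In *normalized units*, lengths are measured in $\sqrt{\epsilon/\rho}$ and values in $\sqrt{\epsilon^3/\rho}$. Then $\epsilon=\rho=1$, and $(\Delta,L,\tilde L,\zeta)$ becomes $(N,\kappa,\tilde\kappa,h)$.

### 2.2 Local oracles

Each client makes at most $Q$ queries in total. A query of client $i$ at $x$ returns $f_i(x)$ and $\nabla f_i(x)$ exactly. The lower bound holds even if it returns all derivatives of $f_i$ at $x$. An exact oracle is a special stochastic oracle, so the lower bound also covers stochastic methods.

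### 2.3 Communication protocols

In each round, every client makes adaptive queries and then uploads a message. The server broadcasts all messages at no cost, and all parties share unlimited randomness. Each client can therefore reproduce any computation of the server. At the end, client 1 outputs a point. Delivering this point to the server is not charged, and neither is arithmetic.

When we count rounds, messages are arbitrary. When we count bits, each message is a binary string whose length is determined by earlier rounds and the shared randomness. This covers prefix-free codes, which can be sent one bit per round. Costs are worst-case, and bits are summed over all clients.

## 3 Proposed Constructions

### 3.1 A chain of hidden saddles

We first describe the idea of the lower bound, in normalized units. Consider a saddle with a random escape direction $v$. Erasing its dependence on $v$ in the slab $|\langle v,x\rangle|\le\delta$ changes the gradient by only $O(\delta)$. We erase it for one group of clients and strengthen it for the other, so the average is unchanged.

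A point of bounded norm chosen without knowledge of $v$ leaves the slab with probability $e^{-\Omega(d\delta^2)}$. The blind group therefore needs a hint of $\Omega(d\delta^2)$ bits.

We chain $\Theta(N)$ stages. Each stage has two such saddles in sequence, one hidden from each group. Passing both reveals a direction that switches on the next stage. The saddles of all stages reuse the same two blocks of $\Theta(d)$ coordinates, so every hint is paid for in full dimension. Taking $\delta\asymp h$ gives $Ndh^2$ bits.

### 3.2 Gaussian agreement

The upper bound uses a module that gives all clients the same Gaussian perturbation of one client's gradient. Suppose that client $j$ holds $g_j\in\mathbb R^d$, and let $p_j$ be the density of $\mathcal N(g_j,\nu^2I)$.

The shared randomness is a unit-intensity Poisson process on $\mathbb R^d\times(0,\infty)$, whose points carry independent uniform $m$-bit labels. Client $j$ gives the point $(z,t)$ the score $t/p_j(z)$. The sender uploads the label of its lowest-scoring point. Every client then selects its own lowest-scoring point with that label, and returns the $z$-component.

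### 3.3 Matched perturbed gradient descent

Work in normalized units and fix a failure probability $\beta\in(0,1/2)$. For a large constant $C$, set
$$\tau=\Big\lceil C\log\frac{nd\kappa N}{\beta}\Big\rceil,\quad \eta=\frac1{\lceil\kappa\rceil},\quad \mathcal I=\frac\tau\eta,\quad \mathcal R=\tau^{-2},\quad s^2=\frac1{\eta d\tau^8},\quad m=\Big\lceil\frac{6h^2}{ns^2}+2\tau\Big\rceil. \tag{1}$$

**Algorithm 1 (Matched PGD).** Every client starts with $x_0=0$ and runs at most $\lfloor100\tau^5N\rfloor+1$ epochs. An epoch performs the following steps for $k=0,\dots,\mathcal I-1$.

1. Each client $i$ computes $g_i=\nabla f_i(x_k)$.
2. Each client $i$ acts as the sender in a fresh copy of the agreement module with $\nu^2=ns^2$. Call the result $Z_i$.
3. Each client sets $x_{k+1}=x_k-\frac\eta n\sum_iZ_i$.
4. If $\|x_{k+1}-x_0\|>\mathcal R$, the epoch *exits*, and the next one starts from $x_0\leftarrow x_{k+1}$.

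If an epoch ends without exiting, the output is $\bar x=\mathcal I^{-1}\sum_{k<\mathcal I}x_k$. A client that has stopped sends dummy labels, so the schedule is fixed.

### 3.4 Discussion

**The perturbation also compresses.** Unless the module fails, the update is exactly a gradient step with noise $\mathcal N(0,s^2I)$. There is no compression error to feed back. The noise that escapes saddles also makes the clients' distributions overlap, so a short label identifies a dense update. The module is efficient in bits and queries, but we do not claim that it runs in polynomial time.

**Local smoothness.** Suppose that every $\nabla^2f_i$ were $\tilde\rho$-Lipschitz, with $\tilde\rho\ge\rho$. Taylor's formula would give
$$\|\nabla^2f_i-\nabla^2f\|\le\inf_{t>0}\,(2\zeta/t+\tilde\rho t)=\sqrt{8\tilde\rho\zeta}.$$
Hiding curvature $\sqrt{\rho\epsilon}$ from a client thus requires $\tilde\rho\ge\rho/(8h)$. For $h\le1$, our instance meets this limit up to a constant. The separation is therefore tied to assuming a Lipschitz Hessian only for the average.

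## 4 Lower Bound and Performance Guarantees

The proofs are in the appendices.

**Lower bound.** Our main result is the following.

**Theorem 4.1 (Communication lower bound).** *There are absolute constants $c,C>0$ with the following property. Let $N,\kappa,\tilde\kappa\ge C$ and*
$$\log(nNQ)\le c\,d\min\{h^2,1/N\}. \tag{2}$$
*Every protocol that outputs an $\epsilon$-SOSP with probability at least $1/2$ on all admissible instances needs at least $cN$ rounds and at least*
$$c\,Nd\,\min\{h^2,\,n,\,\tilde\kappa^2\}\quad\text{bits}.$$

Here $Ndh^2=d\zeta^2\Delta\sqrt\rho\,\epsilon^{-7/2}$. For polynomial $Q$, condition (2) says that $d=\tilde\Omega(N)$ and $\zeta=\tilde\Omega(\epsilon/\sqrt d)$.

**Matching upper bounds.** Both conclusions are attained with polynomially many queries.

**Theorem 4.2 (Bits).** *With probability at least $1-\beta$, Algorithm 1 outputs an $\epsilon$-SOSP. It uses $O(\tau^6\kappa N)$ rounds with one query per client in each, and uploads $O(\tau^{14}Ndh^2+\tau^7n\kappa N)$ bits.*

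Under the hypotheses of Theorem 4.1, and with a budget that allows Algorithm 1, the bit complexity is therefore $\tilde\Theta(Ndh^2)$ whenever $n\kappa/d\le h^2\le\min\{n,\tilde\kappa^2\}$.

The next bound is the classical rate of second-order methods (Nesterov and Polyak, 2006).

**Proposition 4.3 (Rounds).** *For every $\zeta\le\infty$, an $\epsilon$-SOSP can be found in $O(N)$ rounds with $d+1$ queries per client in each.*

**Working alone.** The next theorem gives the first-order side of the separation. It also shows that the term $dh^2$ in (2) is optimal up to logarithms.

**Theorem 4.4 (No communication).**

*(a) If $h\le1/4$, client 1 alone finds an $\epsilon$-FOSP with $O(\kappa N)$ queries.*

*(b) If $h\le1/(400\tau^3)$, client 1 alone finds an $\epsilon$-SOSP with probability at least $1-\beta$, using $O(\tau^7\kappa N\,e^{\tau^9dh^2})$ queries.*

**Compressed channels.** A finite-precision Top-$k$ message with contraction parameter $\mu=k/d$ has $\tilde O(\mu d)$ bits. This motivates the following restatement.

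**Corollary 4.5.** *Assume the hypotheses of Theorem 4.1 and $h^2\le\min\{n,\tilde\kappa^2\}$. If each client may upload at most $\mu d\ge1$ bits per round, then*
$$\Omega\Big(\frac{\zeta^2\Delta\sqrt\rho}{n\mu\,\epsilon^{7/2}}+\frac{\Delta\sqrt\rho}{\epsilon^{3/2}}\Big)\ \text{rounds are necessary, and}\quad \tilde O\Big(\frac{\zeta^2\Delta\sqrt\rho}{n\mu\,\epsilon^{7/2}}+\frac{L\Delta}{\epsilon^2}\Big)\ \text{suffice for Algorithm 1}.$$

The lower bound holds because a round carries at most $n\mu d$ bits. For the upper bound, send each label in pieces of $\lfloor\mu d\rfloor$ bits.

In this range, the cost of compression is quadratic in the heterogeneity and has a linear speedup in $n$. For $\zeta=\infty$ and $n\le\tilde\kappa^2$, Theorem 4.1 gives $\Omega(N/\mu)$ rounds, even with exact gradients.

## 5 Conclusion

Gradient similarity removes the need for communication at $\zeta\approx\epsilon$ for first-order stationarity, but only at $\zeta\approx\epsilon/\sqrt d$ for second-order stationarity. Above the second threshold, the number of rounds jumps to its worst-case order, while the number of bits grows as $d\zeta^2\epsilon^{-7/2}$.

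Our optimal round and bit counts come from different protocols, and we do not know whether one protocol attains both. The additive term in Theorem 4.2, a polynomial-time implementation, and the range $h^2>\min\{n,\tilde\kappa^2\}$ are also not settled here.

## Appendix A: Technical Preparation

We use the following standard facts.

**Proposition A.1.**

*(a) Let $v$ be uniform on the unit sphere of $\mathbb R^k$, or let $v\sim\mathcal N(0,\alpha I/k)$ with $\alpha\le3$. For a fixed $y$ with $\|y\|\le r$, we have $\Pr(|\langle v,y\rangle|\ge t)\le2e^{-kt^2/(6r^2)}$.*

*(b) A centered Gaussian vector $V$ satisfies $\Pr(\|V\|^2>\tau\,\mathbb E\|V\|^2)\le2e^{-\tau/4}$.*

*(c) The densities $p,p'$ of $\mathcal N(g,\nu^2I)$ and $\mathcal N(g',\nu^2I)$ satisfy $\int p^2/p'=e^{\|g-g'\|^2/\nu^2}$.*

*(d) If a law $P$ has density $w$ with respect to the standard Gaussian law $\gamma$, then*
$$\tfrac12\|\mathbb E_P\,x\|^2\le\mathrm{KL}(P\|\gamma)\le\tfrac12\mathbb E_P\|\nabla\log w\|^2.$$
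*The second inequality, for smooth positive $w$, is the logarithmic Sobolev inequality of Gross (1975).*

The next lemma is a version of the Fisher information bound of Barnes et al. (2020).

**Lemma A.2.** *Let $g_0,g_1,\dots,g_k$ be independent standard Gaussian vectors. Player $i\ge1$ holds $g_0+\sigma g_i$. The players write a string $\Pi$ of $\ell$ bits. The writer of each bit is determined by the earlier bits, and the bit is determined by those bits and the writer's input. Then $I(g_0;\Pi)\le\ell/\sigma^2$.*

*Proof.* Fix $g_0$. The inputs that produce a given prefix form a product set, so $g_1,\dots,g_k$ remain independent given any prefix. Hence, at each step, only the writer's martingale $M_{i,t}=\mathbb E[g_i\mid\Pi_{\le t}]$ moves. Orthogonality of martingale increments and Proposition A.1(d) give
$$\mathbb E\Big\|\sum_iM_{i,\ell}\Big\|^2=\sum_i\mathbb E\|M_{i,\ell}\|^2\le2I(g_1,\dots,g_k;\Pi)\le2\ell.$$
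Differentiating the Gaussian density gives $\nabla_{g_0}\log\Pr(\Pi\mid g_0)=\sigma^{-1}\sum_iM_{i,\ell}$.

The posterior of $g_0$ has density proportional to $\Pr(\Pi\mid g_0)$ with respect to $\gamma$. Apply the logarithmic Sobolev inequality to it and average over $\Pi$. ∎

## Appendix B: Proof of the Lower Bound

We build two random instances on a common frame. Instance I gives the round bound, and the bit bound for $h=O(1)$. Instance II gives the bit bound for larger $h$.

### B.1 The hard instances

**Building blocks.** Fix a smooth nondecreasing function $S$ with $S=0$ on $(-\infty,1]$ and $S=1$ on $[2,\infty)$. Put $\chi=1-S$ and
$$\theta(a)=S(|a|),\qquad \phi_\delta(a)=a^2\chi(|a|/\delta),\qquad \phi=\phi_2,\qquad \psi(z)=3\int_{-\infty}^z\chi(|t|/2)\,dt.$$
These functions are smooth, bounded and nonnegative. Moreover, $\psi'\ge0$ everywhere and $\psi'=3$ on $[-2,2]$.

For $R\ge1$, let $\pi_R(y)=\chi(\|y\|^2/R^2)\,y$. This map is the identity on the ball of radius $R$, and $\|\pi_R\|\le2R$. Its derivatives of orders one to three are bounded by a constant $c_1$ that depends on neither $R$ nor the dimension.

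**The frame.** Let $T$ be the number of stages. Split $x$ into blocks $y,y'\in\mathbb R^{d_1}$ and $x^{(1)},\dots,x^{(T)}\in\mathbb R^{d_2}$, plus leftover coordinates. Here $d_1=\lfloor d/3\rfloor$ and $d_2=\lfloor d/(3T)\rfloor$. Given hidden vectors $v_j,w_j,u_j$, define
$$a_j=\langle v_j,\pi_{R_1}(y)\rangle,\qquad b_j=\langle w_j,\pi_{R_1}(y')\rangle,\qquad z_j=\langle u_j,\pi_{R_2}(x^{(j)})\rangle.$$
The gate of stage $j$ is
$$G_j(z)=\chi\Big(\frac{16}{M^2}\sum_{l<j}(z_l-M)^2\Big)\,\chi\Big(\frac{4z_j}M\Big).$$
On its support, $z_j\le M/2$ and $z_l\ge0.6M$ for all $l<j$. The supports of different gates are therefore disjoint. The global objective is
$$F(x)=\frac12\|x\|^2-M\sum_{j=1}^T\int_0^{z_j}S(t)\,dt-\Lambda,\qquad \Lambda=\sum_{j=1}^TG_j(z)\,K(a_j,b_j,z_j). \tag{3}$$

The local objective $F_i$ is obtained by replacing $K(a_j,b_j,z_j)$ with a term $K_{ij}$. We split the clients into a group $\mathcal A$ of size $\lceil n/2\rceil$ and a group $\mathcal B$ of size $\lfloor n/2\rfloor$. The $u_j$ are uniform unit vectors, and all random draws are independent.

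**Instance I.** Let $\delta\in(0,1]$, and let $v_j,w_j$ be uniform unit vectors. Set
$$K(a,b,z)=\phi(a)+\theta(a)\phi(b)+\theta(b)\psi(z),$$
$$K_{ij}=K(a_j,b_j,z_j)+\begin{cases}\frac{|\mathcal B|}{|\mathcal A|}\phi_\delta(a_j)-\theta(a_j)\phi_\delta(b_j),&i\in\mathcal A,\\[3pt]-\phi_\delta(a_j)+\frac{|\mathcal A|}{|\mathcal B|}\theta(a_j)\phi_\delta(b_j),&i\in\mathcal B.\end{cases}$$

**Instance II.** Let $\delta=1$, $w_j=0$ and $0<\sigma^2\le|\mathcal A|/2$. Draw standard Gaussian vectors $g_{0j}$ and $g_{ij}$, $i\in\mathcal A$, in $\mathbb R^{d_1}$. Set
$$X_{ij}=\sqrt{2/d_1}\,(g_{0j}+\sigma g_{ij}),\qquad v_j=\frac1{|\mathcal A|}\sum_{i\in\mathcal A}X_{ij},\qquad K(a,b,z)=3a+S(a)\psi(z),$$
$$K_{ij}=\frac{3n}{|\mathcal A|}\langle X_{ij},\pi_{R_1}(y)\rangle\quad(i\in\mathcal A),\qquad K_{ij}=\frac n{|\mathcal B|}S(a_j)\psi(z_j)\quad(i\in\mathcal B).$$

Call this instance *regular* if $1\le\|v_j\|\le2$ and $\|X_{ij}\|\le2(1+\sigma)$ for all $i,j$. By chi-square concentration, this fails with probability at most $4nTe^{-cd}$. Instance I is always called regular. In both instances, $F=\frac1n\sum_iF_i$.

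**The constants.** Let $c_2$ bound the first partial derivatives of both versions of $K$, and put $R_1=1+2c_1c_2$. On a regular instance $|a_j|,|b_j|\le4R_1$, so $K$ is bounded. Since $\|\nabla G_j\|=O(1/M)$, there is a constant $c_3$ with $\|\nabla_z\Lambda\|\le c_3$ for all $M\ge1$. Put
$$M=4(c_3+2),\qquad R_2=1+c_1(M+c_3).$$

### B.2 Smoothness and landscape

**Lemma B.1 (Smoothness).** *There is an absolute constant $C_0\ge1$ such that every regular instance has $F(0)-\inf F\le C_0T$ and $\|\nabla^2F\|,\|\nabla^3F\|\le C_0$. Moreover:*

- *In Instance I, $\|\nabla F_i-\nabla F\|\le C_0\delta$, $\|\nabla^2F_i\|\le C_0$ and $\|\nabla^3F_i\|\le C_0/\delta$.*
- *In Instance II, $\|\nabla F_i-\nabla F\|$ and $\|\nabla^2F_i\|$ are at most $C_0(1+\sigma)$.*

*Proof.* The map $x\mapsto z$ acts blockwise, so its first three derivatives are bounded independently of $T$. The same holds for $a_j$ and $b_j$. Each gate is a radial bump times a function of one coordinate, so its derivatives are bounded independently of $j$.

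Near any point, at most one term of $\Lambda$ is nonzero. Hence $\Lambda$ and its first three derivatives are $O(1)$. The sum of integrals in (3) is $O(T)$. It is block separable, so its second and third derivatives are $O(1)$. Together with $F(0)=0$, this proves the claims about $F$.

Next, $F_i-F=-\sum_jG_j\,(K_{ij}-K(a_j,b_j,z_j))$, again with at most one nonzero term near any point. In Instance I, the $k$th derivative of $\phi_\delta$ is $O(\delta^{2-k})$ for $0\le k\le3$. In Instance II, $K_{ij}$ and its first two derivatives are $O(1+\sigma)$. The product and chain rules finish the proof. ∎

**Lemma B.2 (No early SOSP).** *On a regular instance, if $\|\nabla F(x)\|<1$ and $\nabla^2F(x)\succ-I$, then $z_j\ge2$ for all $j$.*

*Proof.* **Step 1: the cutoffs are inactive.** The block $\nabla_yF$ differs from $y$ by at most $2c_1c_2$, so $\|y\|<R_1$. Likewise $\|y'\|<R_1$. The block $\nabla_{x^{(l)}}F$ differs from $x^{(l)}$ by at most $c_1(M+c_3)$, so $\|x^{(l)}\|<R_2$. Thus all the maps $\pi$ act as the identity near $x$.

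**Step 2: one gate is fully open.** The derivative of $F$ along $u_l$ is $z_l-MS(z_l)-\partial_{z_l}\Lambda$. These directions are orthonormal, so
$$\sum_l\big(z_l-MS(z_l)\big)^2<(1+c_3)^2<M^2/16.$$
Suppose the claim fails, and let $j$ be the first index with $z_j<2$. Then $\sum_{l<j}(z_l-M)^2<M^2/16$ and $z_j<M/4$. So $G_j=1$ near $x$, and all other gates vanish there. Write $a,b$ for $a_j,b_j$.

**Step 3: the push on $z_j$ is switched on.** In Instance I, let $\partial_a$ and $\partial_b$ denote derivatives along $v_j$ and $w_j$. If $|a|\le2$, then
$$\partial_aF=-a-\theta'(a)\phi(b).$$
The two terms have the same sign, so $|a|\le|\partial_aF|<1$. But then $\theta$ vanishes near $a$ and $\partial_a^2F=-1$, a contradiction. Hence $|a|>2$ and $\theta(a)=1$.

If $|b|\le2$, then $\partial_bF=-b-\theta'(b)\psi(z_j)$, and the same argument gives a contradiction. Hence $\theta(b)=1$.

In Instance II, $\nabla_yF=y-\alpha v_j$ with $\alpha=3+S'(a)\psi(z_j)\ge3$. Therefore $a>3\|v_j\|^2-\|v_j\|\ge2$, and $S(a)=1$.

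**Step 4: contradiction.** In both instances, the derivative along $u_j$ is now $z_j-MS(z_j)-\psi'(z_j)$. This is at most $-1$ for every $z_j<2$, which contradicts $\|\nabla F(x)\|<1$. ∎

To *erase* a hidden vector means to replace it by zero. In Instance II, erasing $v_j$ means erasing $X_{ij}$ for all $i$.

**Lemma B.3 (Hiding).** *The function $F_i$ is unchanged in a neighborhood of $x$ in each of the following cases.*

*(a) We erase $u_j$ and $w_j$, where $z_j<1$, $|b_j|<\delta$, and either $i\in\mathcal A$ or $|a_j|<\delta$.*

*(b) We erase $v_j$, where $i\in\mathcal B$ and $|a_j|<\delta$.*

*(c) We erase $v_j$, where $j\ge2$ and $z_{j-1}<1$.*

*Proof.* Note that $\phi=\phi_\delta$ and $\theta=S=0$ on $(-\delta,\delta)$.

(a) When $z_j<1$, the $j$th integral in (3) vanishes, the last factor of $G_j$ equals one, and all later gates vanish. Under the remaining conditions, $K_{ij}$ depends on neither $b_j$ nor $z_j$.

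(b) Here $K_{ij}$ equals $\theta(b_j)\psi(z_j)$ in Instance I and zero in Instance II.

(c) Here $G_j$ vanishes near $x$. ∎

### B.3 Progress of a protocol

Fix the shared randomness, so that the protocol is deterministic. On histories that no admissible instance produces, extend it arbitrarily within the query budget. Treat the output as one more query, made in an extra round. Every run then has at most $\bar Q=nQ+1$ queries.

Throughout this subsection, assume that for a sufficiently small $c$,
$$\log(2T\bar Q)\le c\,d\min\{\delta^2,1/T\}. \tag{4}$$

Order the queries by round, placing those of $\mathcal A$ before those of $\mathcal B$ within each round. Let $t_j$ be the first query of a client in $\mathcal B$ with $|a_j|\ge\delta$, and let $r_j$ be its round. Set $t_j=r_j=\infty$ if there is none, and set $r_0=0$.

Let $\mathcal E$ be the event that the following hold for all $j$, with $a_j,b_j,z_j$ computed from the true hidden vectors.

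- Every query of the run with $u_j,w_j$ erased has $z_j<1$ and $|b_j|<\delta$.
- Every query of the run with $v_j$ erased has $|a_j|<\delta$.

Each of these runs is independent of the vectors erased in it. Proposition A.1(a), a union bound and (4) give $\Pr(\mathcal E)\ge0.95$.

**Lemma B.4 (Rounds).** *On $\mathcal E$, the following hold for every $j$.*

*(a) All queries of the true run up to and including $t_j$ have $z_j<1$.*

*(b) The true run agrees with the run with $v_j$ erased through round $r_{j-1}$, and $r_j\ge r_{j-1}+2$.*

*Proof.* (a) Every query before $t_j$ is made by $\mathcal A$ or has $|a_j|<\delta$. By induction over the queries and Lemma B.3(a), the true run and the run with $u_j,w_j$ erased make the same queries up to and including $t_j$.

(b) The queries of $\mathcal A$ in rounds up to $r_{j-1}$ precede $t_{j-1}$. For $j=1$ there are none. By part (a) and Lemma B.3(c), erasing $v_j$ does not change their answers.

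By $\mathcal E$ and Lemma B.3(b), a query of $\mathcal B$ that occurs in both runs also has the same answer in both. By induction, the runs agree through round $r_{j-1}$, and $\mathcal B$ makes the same queries in round $r_{j-1}+1$. None of these queries has $|a_j|\ge\delta$. ∎

Now suppose that messages are bit strings. For a small constant $c'$, let $\ell=\lfloor c'd\delta^2\rfloor$ in Instance I. In Instance II, let $\ell=\lfloor c'd\sigma^2\rfloor$ and assume $\sigma\le c'\sqrt n$.

Call stage $j$ *cheap* if $\mathcal E$ holds, $r_j<\infty$, and $\mathcal A$ uploads at most $\ell$ bits in the rounds strictly between $r_{j-1}$ and $r_j$.

**Lemma B.5 (Bits).** *Each stage is cheap with probability at most $1/20$.*

*Proof.* Condition on all hidden variables except those that define $v_j$. Run the protocol with $v_j$ erased until the end of that run's round $r_{j-1}$. If that round is infinite, the stage is not cheap, by Lemma B.4(b).

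For each $\omega\in\{0,1\}^\ell$, continue only the clients in $\mathcal B$, still with $v_j$ erased. Read the messages of $\mathcal A$ from $\omega$, and stop when more than $\ell$ bits would be needed. Let $Y(\omega)$ be the set of vectors $\pi_{R_1}(y)$ at the queries of this continuation, or $\{0\}$ if there are none.

The sets $Y(\omega)$ are fixed by the conditioning. Each has at most $\bar Q$ elements, all of norm at most $2R_1$.

Suppose that stage $j$ is cheap, and that $\omega$ extends the bits sent by $\mathcal A$ strictly between rounds $r_{j-1}$ and $r_j$. By Lemmas B.4(b) and B.3(b), the continuation reproduces the queries of $\mathcal B$ up to and including $t_j$. Hence
$$\max_{\hat y\in Y(\omega)}|\langle v_j,\hat y\rangle|\ge\delta. \tag{5}$$

*Instance I.* By Proposition A.1(a), the probability that (5) holds for some $\omega$ is at most
$$2^{\ell+1}\bar Q\,e^{-d_1\delta^2/(24R_1^2)}.$$
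This is at most $1/20$ by (4) and the choice of $\ell$.

*Instance II.* In the continuation, let the clients in $\mathcal A$ run on their true functions, while $v_j$ stays erased for $\mathcal B$. Let $\Pi$ be the first $\ell$ bits that $\mathcal A$ sends, padded with zeros. If the stage is cheap, then (5) holds with $\omega=\Pi$.

The messages of $\mathcal B$ are functions of the earlier bits of $\Pi$, so Lemma A.2 applies. Let $J$ record the maximizer in $Y(\Pi)$ and the sign of its inner product. Since $J$ takes at most $2\bar Q$ values,
$$I(g_{0j};\Pi,J)\le\ell/\sigma^2+\log(2\bar Q).$$
Proposition A.1(d) gives $\mathbb E\|\mathbb E[g_{0j}\mid\Pi,J]\|\le\sqrt{2I(g_{0j};\Pi,J)}$. The average of the $g_{ij}$ over $i\in\mathcal A$ has expected norm at most $\sqrt{d_1/|\mathcal A|}$. The signed maximizer is a function of $(\Pi,J)$, so
$$\mathbb E\max_{\hat y\in Y(\Pi)}|\langle v_j,\hat y\rangle|\le4R_1\sqrt{\frac{\ell/\sigma^2+\log(2\bar Q)}{d_1}}+\frac{3R_1\sigma}{\sqrt{|\mathcal A|}}\le\frac1{20}.$$
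Since $\delta=1$, Markov's inequality finishes the proof. ∎

### B.4 Completing the proof

*Proof of Theorem 4.1.* Let $\lambda=2C_0\sqrt{\epsilon/\rho}$ and
$$f_i(x)=2\sqrt{\rho\epsilon}\,\lambda^2F_i(x/\lambda),\qquad T=\lfloor N/(8C_0^3)\rfloor.$$
This scaling multiplies values by $8C_0^2\epsilon^{3/2}/\sqrt\rho$, gradients by $4C_0\epsilon$, Hessians by $2\sqrt{\rho\epsilon}$, and third derivatives by $\rho/C_0$.

In Instance I, take $\delta=\min\{1,h/(4C_0^2)\}$. Use Instance II only when $h\ge8C_0^2$, with $\sigma=c'\min\{h,\sqrt n,\tilde\kappa\}$. By Lemma B.1, every regular instance is then admissible. Condition (2) implies (4) and $d_2\ge d/(6T)$. It also makes the instance regular with probability at least $0.9$.

Over the instance and the shared randomness, the probability that the instance is regular and the protocol succeeds is at least $0.45$. In that case the output, divided by $\lambda$, satisfies the hypotheses of Lemma B.2 and has $z_T\ge2$.

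If $\mathcal E$ also holds, Lemma B.4(a) forces $r_T<\infty$. Lemma B.4(b) then shows that all $r_j$ are finite and increasing, with $r_T\ge2T$. This happens with positive probability, so the protocol uses at least $2T-1$ rounds. No restriction on messages was needed for this step.

By Lemma B.5 and Markov's inequality, with probability at least $0.9$ at most $T/2$ stages are cheap. All these events therefore hold together with probability at least $0.3$. Different stages occupy disjoint sets of rounds, so at least $T(\ell+1)/2$ bits are uploaded.

This is $\Omega(Nd\min\{h^2,1\})$ in Instance I and $\Omega(Nd\min\{h^2,n,\tilde\kappa^2\})$ in Instance II. The two cases cover all $h$. ∎

**Remark B.6 (Bounded objectives).** In (3), replace $\frac12\|x\|^2$ by $\frac12\int_0^{\|x\|^2}\chi(t/(CT))\,dt$ with $C$ large. The range of $F$ becomes $O(T)$, and the derivative bounds and Lemma B.3 persist. The function is unchanged on the ball $\|x\|^2\le CT$, and it exceeds $F(0)+T$ wherever $\|x\|^2\ge CT$.

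After adjusting constants, Theorem 4.1 therefore also holds for objectives with $\sup f-\inf f\le\Delta$, provided the output must satisfy $f(x)\le f(0)+c\Delta$. This proviso excludes the flat outer plateau, which lies above the starting value.

## Appendix C: Proof of the Upper Bounds

We work in normalized units with the parameters (1). In particular, $\tau$ exceeds any required absolute constant.

### C.1 Agreement

**Lemma C.1.** *In the module of Section 3.2 with sender $i$, the sender's vector $Z$ has density $p_i$. Client $j$ returns a different vector with probability at most $2^{-m}e^{\|g_i-g_j\|^2/\nu^2}$.*

*Proof.* The map $(z,t)\mapsto(z,t/p_i(z))$ produces a Poisson process of intensity $p_i(z)\,dz\,du$. So the sender's point has $Z\sim p_i$ and an independent score $U\sim\mathrm{Exp}(1)$. Given this point, the other points form a unit-intensity process on the region of larger scores.

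For client $j$, the sender's point has score $Up_i(Z)/p_j(Z)$, and the region of scores at most $u$ has volume $u$. The expected number of other points with the same label and no larger score is thus at most $2^{-m}Up_i(Z)/p_j(Z)$. Take expectations and apply Proposition A.1(c). ∎

### C.2 One epoch

Consider the iteration
$$x_{k+1}=x_k-\eta\big(\nabla f(x_k)+\xi_k\big),\qquad \xi_k\sim\mathcal N(0,s^2I)\ \text{independent}, \tag{6}$$
for $k<\mathcal I$. Call a trajectory *good* if one of the following holds.

1. It first exits at a step $k$ with $f(x_k)\le f(x_0)-\|x_k-x_0\|/(100\tau^3)$.
2. It does not exit, $\|\nabla f(\bar x)\|\le1/2$, and $\nabla^2f(x_0)\succeq-I/2$.

In case 1, $f$ decreases by more than $\tau^{-5}/100$. In case 2, $\bar x$ is a $1$-SOSP, because $\|\bar x-x_0\|\le\mathcal R\le1/2$.

**Lemma C.2.** *The trajectory (6) is good with probability at least $1-C\tau^2\kappa\sqrt d\,e^{-\tau/4}$.*

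*Proof.* Translate so that $x_0=0$. Write
$$g=\nabla f(0),\quad H=\nabla^2f(0),\quad A=I-\eta H,\quad q(x)=\langle g,x\rangle+\tfrac12\langle x,Hx\rangle.$$
Let $P$ project onto the positive eigenspace of $H$, and let $P'=I-P$. Then $q(x)=q(Px)+q(P'x)$. Before the exit, $e_j=\nabla f(x_j)-\nabla q(x_j)$ has norm at most $\mathcal R^2/2\le\tau^{-4}$.

On the range of $P$ we have $0\preceq A\preceq I$ and
$$\eta\sum_{j\ge0}A^jHA^j\preceq I, \tag{7}$$
since $\eta\lambda/(1-(1-\eta\lambda)^2)=1/(2-\eta\lambda)\le1$ for $0<\lambda\le1/\eta$.

**Step 1: noise bounds.** For $k\le\mathcal I$, put
$$W_k=\eta\sum_{j<k}\xi_j,\qquad V_k=\eta\sum_{j<k}A^{k-1-j}P\xi_j,\qquad E_k=\eta\sum_{j<k}\|A^jPg\|^2.$$
Since $\eta s^2d=\tau^{-8}$, we have $\mathbb E\|\eta\xi_j\|^2\le\tau^{-8}$, and both $\mathbb E\|W_k\|^2$ and $\mathbb E\|V_k\|^2$ are at most $\tau^{-7}$. By (7), $\mathbb E\langle V_k,HV_k\rangle\le\tau^{-8}$. Also,
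$$\eta\sum_{j<k}\|A^{2k-1-j}Pg\|^2\le E_k, \tag{8}$$
so $\mathbb E\langle A^kPg,V_k\rangle^2\le\tau^{-8}E_k$.

Apply Proposition A.1(b). Except with probability $O(\mathcal Ie^{-\tau/4})$, all $j$ and $k$ satisfy $\|\eta\xi_j\|\le\mathcal R/2$, $\|W_k\|\le\tau^{-3}$, and
$$\|V_k\|\le\tau^{-3},\qquad\langle V_k,HV_k\rangle\le\tau^{-7},\qquad\langle A^kPg,V_k\rangle^2\le\tau^{-7}E_k. \tag{9}$$

Next put $a_j=P'\nabla q(x_j)$ and $E_k'=\eta\sum_{j<k}\|a_j\|^2$. The process
$$\exp\Big(-\sum_{j<k}\Big[\frac{\langle a_j,\xi_j\rangle}{2s^2}+\frac{\|a_j\|^2}{8s^2}\Big]\Big)$$
is a nonnegative martingale of mean one. By the maximal inequality, except with probability $e^{-\tau}$, all $k$ satisfy
$$-\eta\sum_{j<k}\langle a_j,\xi_j\rangle\le E_k'/4+2\tau^{-7}. \tag{10}$$
Steps 2–4 assume these bounds.

**Step 2: a large initial gradient.** Suppose that $\eta\|g\|\ge2\mathcal R$. Then $\|\xi_0\|\le\|g\|/4$, so $\mathcal R<\|x_1\|\le\frac54\eta\|g\|$. Smoothness gives
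$$f(x_1)-f(0)\le\tfrac\eta2\big(\|\xi_0\|^2-\|g\|^2\big)\le-\tfrac38\|g\|\,\|x_1\|\le-\tfrac34\mathcal R\|x_1\|.$$
The trajectory is good. From now on, assume $\eta\|g\|<2\mathcal R$.

**Step 3: an exit gives descent.** Suppose that the first exit is at step $k$. Then
$$\|x_k\|\le\mathcal R+\eta(\|g\|+\kappa\mathcal R)+\mathcal R/2\le5\mathcal R.$$

On the range of $P'$, the function $q$ is concave. Hence
$$q(P'x_{j+1})\le q(P'x_j)-\eta\langle a_j,a_j+e_j+\xi_j\rangle.$$
Sum over $j<k$, using (10) and $-\langle a_j,e_j\rangle\le\|a_j\|^2/4+\|e_j\|^2$. This gives the first bound below. The second follows from (6) and Cauchy–Schwarz:
$$q(P'x_k)\le-E_k'/2+3\tau^{-7},\qquad\|P'x_k\|\le\sqrt{\tau E_k'}+2\tau^{-3}.$$

On the range of $P$, write $Px_k=y_k-U_k-V_k$, where
$$y_k=-\eta\sum_{j<k}A^jPg,\qquad U_k=\eta\sum_{j<k}A^{k-1-j}Pe_j.$$
The sequence $y_k$ is exact gradient descent on the restriction of $q$, with gradient $A^kPg$. So $q(y_k)\le-E_k/2$ and $\|y_k\|\le\sqrt{\tau E_k}$.

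Since $\eta\sum_{j<k}\|e_j\|^2\le\tau^{-7}$, Cauchy–Schwarz with (7) and (8) shows that $U_k$ also satisfies the three bounds in (9). Expanding $q$ around $y_k$ gives
$$q(Px_k)\le-\frac{E_k}2+2\sqrt{\tau^{-7}E_k}+2\tau^{-7}\le-\frac{E_k}4+6\tau^{-7},\qquad\|Px_k\|\le\sqrt{\tau E_k}+2\tau^{-3}.$$

Combining the two parts, $\tau^{-2}<\|x_k\|\le\sqrt{2\tau(E_k+E_k')}+4\tau^{-3}$. Thus $E_k+E_k'\ge\tau^{-5}/3$, and
$$f(x_k)-f(0)\le q(x_k)+\frac{(5\mathcal R)^3}6\le-\frac{\tau^{-5}}{12}+9\tau^{-7}+21\tau^{-6}\le-\frac{\tau^{-5}}{20}\le-\frac{\|x_k\|}{100\tau^3}.$$

**Step 4: no exit gives a small gradient.** If there is no exit, the average of $\nabla f(x_k)$ over $k<\mathcal I$ equals $-(x_{\mathcal I}+W_{\mathcal I})/\tau$. Both this average and $\nabla f(\bar x)$ are within $\mathcal R^2/2$ of $g+H\bar x$. Hence
$$\|\nabla f(\bar x)\|\le(\mathcal R+\tau^{-3})/\tau+\mathcal R^2\le1/2.$$

**Step 5: a saddle forces an exit.** Suppose that $Hv=-\gamma v$, where $\|v\|=1$ and $-\gamma=\lambda_{\min}(H)<-1/2$. Fix all the noise except $\eta\langle v,\xi_0\rangle$. Consider two values of this variable that differ by $\alpha$ and that both give no exit.

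The difference of the two trajectories satisfies $\hat x_1=\pm\alpha v$ and $\hat x_{k+1}=(A-\eta D_k)\hat x_k$ for $k\ge1$, where $\|D_k\|\le\mathcal R$. Since $\|A\|=1+\eta\gamma$, expanding the product gives
$$\|\hat x_{\mathcal I}-A^{\mathcal I-1}\hat x_1\|\le(e^{\tau\mathcal R}-1)(1+\eta\gamma)^{\mathcal I-1}|\alpha|\le\tfrac12\|A^{\mathcal I-1}\hat x_1\|.$$
Therefore
$$2\mathcal R\ge\|\hat x_{\mathcal I}\|\ge\tfrac12(1+\eta/2)^{\mathcal I-1}|\alpha|\ge\tfrac13e^{\tau/3}|\alpha|.$$

The values that give no exit thus lie in an interval of length $6\mathcal Re^{-\tau/3}$. The variable is Gaussian with standard deviation $\tau^{-4}\sqrt{\eta/d}$. So the probability of no exit is $O(\tau^2\sqrt{d\kappa}\,e^{-\tau/3})$. Adding the failure probabilities proves the lemma. ∎

### C.3 Convergence

*Proof of Theorem 4.2.* Consider the ideal execution in which every client receives each sender's vector. By Lemma C.1, $\frac1n\sum_iZ_i\sim\mathcal N(\nabla f(x_k),s^2I)$, so its epochs follow (6).

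If all epochs are good, at most $\lfloor100\tau^5N\rfloor$ of them exit. The first epoch that does not exit returns a $1$-SOSP.

Since $\|g_i-g_j\|\le2h$ and $e^4<2^6$, Lemma C.1 bounds each mismatch probability by $e^{-\tau}$. There are $O(\tau^6\kappa N)$ rounds, with at most $n^2$ sender–receiver pairs in each. By Lemma C.2 and (1), the probability of any mismatch or bad epoch is at most $\beta$.

Finally, each round uploads $nm=O(\tau^8dh^2/\kappa+n\tau)$ bits. ∎

*Proof of Proposition 4.3.* At the current point $x$, the clients upload their gradients at $x$ and at the $d$ coordinate shifts of length $1/(4\sqrt d)$. Averaging gives $g=\nabla f(x)$. Symmetrized finite differences of the averages give a matrix $\hat H$ with $\|\hat H-\nabla^2f(x)\|\le1/8$.

Let $u$ minimize $\langle g,u\rangle+\frac12\langle u,\hat Hu\rangle$ over $\|u\|\le r=1/4$. By the trust-region optimality conditions (Moré and Sorensen, 1983), there is $\lambda\ge0$ with
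$$(\hat H+\lambda I)u=-g,\qquad\hat H+\lambda I\succeq0,\qquad\lambda(r-\|u\|)=0.$$
The minimum value is therefore at most $-\lambda r^2/2$.

If $\lambda\ge1/2$, then $f(x+u)-f(x)\le-r^2/4+r^2/16+r^3/6\le-1/128$, and we continue from $x+u$. This happens at most $128N$ times.

If $\lambda<1/2$, then $\|\nabla f(x+u)\|\le r/2+r/8+r^2/2\le1$ and $\nabla^2f(x+u)\succeq-\frac78I$. We output $x+u$. ∎

*Proof of Theorem 4.4.* (a) Put $g=\nabla f_1(x)$ and update $x\leftarrow x-g/\kappa$ while $\|g\|>3/4$. Since $h\le\|g\|/3$, each step decreases $f$ by at least $\|g\|^2/(6\kappa)$. The process stops after $O(\kappa N)$ steps, at a point with $\|\nabla f\|\le1$.

(b) Fix a center $x_0$. Let $\mathbb P$ be the law of the trajectory (6), and let $\mathbb P_1$ be its law when $\nabla f_1$ replaces $\nabla f$. Applying Proposition A.1(c) to the transitions, from last to first, gives
$$\mathbb E_{\mathbb P_1}\big[(d\mathbb P/d\mathbb P_1)^2\big]\le e^{\mathcal Ih^2/s^2}=e^{\tau^9dh^2}.$$
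Being good is a property of the trajectory, and $\mathbb P(\text{good})\ge1/2$ by Lemma C.2. By Cauchy–Schwarz,
$$\mathbb P_1(\text{good})\ge\tfrac14e^{-\tau^9dh^2}.$$
Client 1 runs $\lceil4\tau e^{\tau^9dh^2}\rceil$ independent epochs from $x_0$ with its own gradients. Except with probability $e^{-\tau}$, at least one is good.

The client accepts an exit point $x'$ if
$$f_1(x')\le f_1(x_0)-\|x'-x_0\|/(200\tau^3).$$
The function $f_1-f$ is $h$-Lipschitz, with $h\le1/(400\tau^3)$. So every good exit is accepted, and every accepted exit decreases $f$ by at least $\tau^{-5}/400$. If some exit is accepted, it becomes the next center.

Otherwise, the good trajectory did not exit. Then $\nabla^2f(x_0)\succeq-I/2$, and some non-exiting epoch has $\|\nabla f_1(\bar x)\|\le3/4$. The client outputs any such $\bar x$. It satisfies $\|\nabla f(\bar x)\|\le1$ and $\nabla^2f(\bar x)\succeq-I$.

There are at most $400\tau^5N+1$ centers, and each epoch costs $O(\tau\kappa)$ queries. A union bound over the centers completes the proof. ∎
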